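# On the optimal tolerance and acceptance rate of approximate Bayesian computation Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance of approximate Bayesian computation Markov chain Monte Carlo can be tuned by targeting an acceptance rate, but the choice of that rate has been heuristic. We determine the optimal rate for estimating the posterior mean in a high-dimensional location model, of the kind that arises in the large-data limit. We minimise the asymptotic variance jointly over the tolerance, the cut-off function, the random walk increment and the post-correction weights, and find the minimum to first order. All asymptotically optimal algorithms have the same limiting acceptance rate. For a well-specified model with $p$ parameters, it is $0.070$ when the number of summaries is $o(p^2)$, and it increases to $0.126$ as summaries are added. The default tuning with rate $0.1$ is always within 9% of the optimum. We also show that calibrating the posterior spread by reweighting has exponential cost in $p$, whereas regression correction with the population coefficients has at most linear cost.

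*Keywords:* Acceptance rate, approximate Bayesian computation, asymptotic variance, Markov chain Monte Carlo, optimal scaling, tolerance choice.

## 1. Introduction

Suppose that the likelihood of a parameter $\theta\in\mathbb R^p$ is unavailable, but that a vector $Y$ of $d$ summary statistics can be simulated at any $\theta$. Approximate Bayesian computation replaces the posterior by

$$
\pi_\delta(\theta)\propto \mathrm{pr}(\theta)L_\delta(\theta),\qquad L_\delta(\theta)=\mathbb E_\theta[\phi(T/\delta)].
$$

Here $T$ is the distance from $Y$ to the observed summaries $y^*$, $\delta>0$ is the tolerance, and $\phi:[0,\infty)\to[0,1]$ is a non-increasing cut-off function. The simple cut-off is $\phi(x)=1(x\le1)$. The Markov chain of Marjoram et al. (2003) samples from $\pi_\delta$ with one simulation per iteration.

A small tolerance stalls this chain, while a large one spreads out its target. Vihola and Franks (2020) proposed adapting $\delta$ to a prescribed acceptance rate, and then reweighting the output to smaller tolerances as in Wegmann et al. (2009). They chose the rate $0.1$ on heuristic grounds. They also explained why pseudo-marginal tuning theory (Doucet et al., 2015; Sherlock et al., 2015) does not settle the question. That theory assumes a log-normal likelihood estimator, and it chooses the number of simulations per iteration for a fixed target. Here the estimator can be zero, there is one simulation per iteration, and tuning changes the target. Finally, they asked for a Markov chain version of the large-data theory of Li and Fearnhead (2018a,b).

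We solve the tuning problem for the posterior mean in the large-data limit model, as $p\to\infty$. We first find the asymptotic variance of the standard algorithm to first order (Theorem 5). We then show that its minimum cannot be improved by another cut-off, increment distribution or reweighting, and that every algorithm attaining the minimum has the same acceptance rate (Theorem 6). Unless the summaries are very numerous, this rate is $0.070$ and the minimum is $2.65p^2$. Section 4 evaluates the default rate $0.1$, and Section 5 compares the two kinds of post-processing.

The closest earlier work is that of Sherlock et al. (2015), who extended the $0.234$ rule of Roberts et al. (1997) to pseudo-marginal chains. When $d=p$, our limiting efficiency function turns out to coincide with theirs, and its numerical optimisation is due to them. Their criterion is the squared jump distance, or the speed of a limiting diffusion. Ours is the asymptotic variance itself. This needs a separate argument, because the chain typically has no spectral gap (Lee and Łatuszyński, 2014).

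Neal and Roberts (2008) studied optimal scaling on a ball without simulation noise. Schmon et al. (2021) studied large-data limits of pseudo-marginal chains, and Sherlock (2024) gave general variance bounds for such chains. Barber et al. (2015) found the optimal order of the tolerance for rejection sampling in fixed dimension. Fearnhead (2017) discussed the large-data behaviour of the Markov chain informally.

## 2. Post-corrected estimators in a location model

We consider a sequence of models indexed by $p$.

**Assumption 1.** The prior is flat on $\mathbb R^p$. The summaries simulated at $\theta$ are $Y=(X,\eta)\in\mathbb R^p\times\mathbb R^{d-p}$, where $X=\theta+\xi$. The data are $y^*=(0,\eta^*)$, and $T=|Y-y^*|$. Moreover:

1. $\mathbb E\xi=0$, $\mathbb E|\xi|^2=p$, and the density of $\xi$ is a log-concave function times $e^{-|x|^2/(2K)}$, where $K$ does not depend on $p$.
2. $\eta\sim N(0,I_{d-p})$ is independent of $\xi$.

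Both $d\ge p$ and $\eta^*$ may depend on $p$ in any way. The exact posterior $\pi_0$ is the law of $-\xi$, so it has mean zero and average coordinate variance one. Write

$$
T^2=|X|^2+W,\qquad W=|\eta-\eta^*|^2,\qquad b^2=\tfrac14\mathrm{var}(W)=\tfrac12(d-p)+|\eta^*|^2 .
$$

The mean $\mathbb EW$ and the variance of $W$ always refer to a fresh simulation. The number $b$ measures the noise caused by the surplus summaries. In a well-specified model, $b^2$ is about $3(d-p)/2$.

**Algorithm 2.** Start from $(\Theta_0,Y_0)$ with $\phi(T_0/\delta)>0$. For $k=1,2,\ldots$:

1. Set $\Theta'=\Theta_{k-1}+Z_k$, where $Z_k$ is an independent copy of a symmetric increment $Z$. Simulate $Y'$ at $\Theta'$ and let $T'=|Y'-y^*|$.
2. Move to $(\Theta_k,Y_k)=(\Theta',Y')$ with probability $\min\{1,\phi(T'/\delta)/\phi(T_{k-1}/\delta)\}$, and otherwise stay.

If $0<\int L_\delta<\infty$, the chain is reversible with respect to a probability $\tilde\pi$ whose $\theta$-marginal is $\pi_\delta$.

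**Definition 3.** A *design* consists of:

1. a cut-off $\phi$ and a tolerance $\delta$ with $0<\int L_\delta<\infty$;
2. a spherically symmetric increment $Z$, or any symmetric increment if $\xi$ is spherically symmetric;
3. a weight $w=w(T)\ge0$ with $\tilde\pi(w)=1$ and $\tilde\pi(w^2|\theta|^2)<\infty$.

Its estimator of the posterior mean is $E_n=\sum_{k=1}^n w(T_k)\Theta_k/\sum_{k=1}^n w(T_k)$. For the stationary chain, let $\alpha$ be the acceptance rate, and let

$$
V=\lim_{n\to\infty}\frac1{np}\,\mathbb E\Big|\sum_{k=1}^n w(T_k)\Theta_k\Big|^2\in[0,\infty].
$$

Post-correction to a tolerance $\epsilon\le\delta$ is the choice $w(T)\propto\phi(T/\epsilon)/\phi(T/\delta)$.

Changing variables from $\theta$ to $X$ shows that, under $\tilde\pi$, the noise $\xi$ keeps its original law and is independent of $(X,\eta)$. Also, $X$ is spherically symmetric given $\eta$. Hence $\tilde\pi(w\theta)=0$, and every design targets the exact posterior mean.

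If the chain is ergodic and $V<\infty$, then $n^{1/2}E_n$ is asymptotically normal with average coordinate variance $V$ (Kipnis and Varadhan, 1986). For estimating the mean, $V$ is therefore the number of simulations that are worth one independent draw from $\pi_0$.

The next result explains the choice of model. The noise level $\varsigma$ is typically the inverse square root of the data size.

**Proposition 4.** *Fix $p$ and $d$, and consider models indexed by $\varsigma\to0$ with a common prior density, continuous and positive at $\vartheta_0$. Suppose that, for every $\theta$, the summaries simulated at $\vartheta_0+\varsigma\theta$ minus the observed summaries, divided by $\varsigma$, converge in law to $N(B\theta-y^*,\Sigma)$, with $\Sigma$ positive definite. Let the distance come from a fixed positive definite quadratic form.*

*Run the chain with tolerance $\varsigma\delta$ and increments $\varsigma Z_k$, with the prior ratio in the acceptance probability, from a fixed value of $\{(\Theta_0-\vartheta_0)/\varsigma,\,T_0/\varsigma\}$. Then the first $n$ rescaled parameters and distances converge in law to those of the chain for $Y\sim N(B\theta,\Sigma)$ with data $y^*$ and a flat prior.*

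If $B$ has rank $p$, an affine change of variables puts this limit in the form of Assumption 1 in two cases. The first is $d=p$, where $K$ is the ratio of the largest to the average eigenvalue of the noise covariance. The second is the Mahalanobis distance with any $d\ge p$, where $\xi\sim N(0,I_p)$. These are the two cases in which Li and Fearnhead (2018a, Theorem 1) show that a tolerance of order $\varsigma$ costs no statistical efficiency.

## 3. Optimal tolerance and acceptance rate

From now on, limits are taken as $p\to\infty$, and $\sim$ means that a ratio tends to one. All proofs are in the Appendices.

The *standard design* with parameters $v,\ell>0$ has the simple cut-off, $w=1$, and

$$
\delta^2=\mathbb EW+pv,\qquad Z\sim N(0,\ell^2vI_p/p).
$$

With $\Phi$ the standard normal distribution function, define

$$
\sigma^2=\frac pv+\frac{b^2}{v^2},\qquad u=\frac12(\ell^2+2\sigma^2)^{1/2},\qquad \mathcal V(v,\ell)=\frac{2pv}{\ell^2\,\Phi(-u)}. \tag{1}
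$$

**Theorem 5.** *Suppose Assumption 1 holds, and $\ell$ and $v/(p+b)$ are bounded away from zero and infinity. Then the standard design satisfies*

$$
\pi_\delta(|\theta|^2)\sim pv,\qquad \alpha=2\Phi(-u)+o(1),\qquad V\sim\mathcal V(v,\ell).
$$

The function $\mathcal V$ has a unique minimiser $(v_*,\ell_*)$. To describe it, let $\Lambda=\Lambda(u)=u\Phi'(u)/\Phi(-u)$. Let $u_*$ be the unique solution of

$$
p^2\Lambda(4-\Lambda)=8b^2u^2(\Lambda-3)^2,\qquad 3\le\Lambda\le4. \tag{2}
$$

Then $\ell_*^2=8u_*^2/\Lambda(u_*)$, and $v_*$ is determined by (1); see Lemma 11. Put $\mathcal V_*=\mathcal V(v_*,\ell_*)$ and $\alpha_*=2\Phi(-u_*)$. The following is our main result.

**Theorem 6.** *Suppose Assumption 1 holds.*

1. *The infimum of $V$ over all designs is $\{1+o(1)\}\mathcal V_*$. The standard design with parameters $(v_*,\ell_*)$ has $V\sim\mathcal V_*$.*
2. *Every sequence of designs with $V\sim\mathcal V_*$ has acceptance rate $\alpha=\alpha_*+o(1)$.*
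3. *The rate $\alpha_*$ depends only on $b/p$. It increases from $0.0700$ at $b/p=0$ to $0.1264$ as $b/p\to\infty$, to four decimals.*

**Table 1.** Optimal tuning, computed from (1) and (2).

| $b/p$ | $\alpha_*$ | $\ell_*$ | $v_*$ | $\mathcal V_*$ |
|---|---|---|---|---|
| $\to0$ | 0.070 | 2.56 | $0.305\,p$ | $2.65\,p^2$ |
| $1$ | 0.104 | 2.52 | $0.966\,p$ | $5.84\,p^2$ |
| $\to\infty$ | 0.126 | 2.50 | $0.801\,b$ | $4.07\,pb$ |

When $d=p$, the optimal tolerance is $0.552p$. This is much larger than the typical length $p^{1/2}$ of the simulation noise. The optimal increment is $N(0,2I_p)$, whose variance is twice the average posterior variance.

The reappearance of $0.070$ can be explained as follows. The stationary value of $T^2$ lies within about $2v$ of $\delta^2$. In this unit, the simulation noise in $T^2$ has variance $\sigma^2$, and it acts like noise in a log-likelihood. Reducing it costs no extra simulations, but it increases the variance $v$ of the target.

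When $b=0$, this price is $v=p/\sigma^2$, which has the same form as the computing cost assumed by Sherlock et al. (2015). When the surplus summaries dominate, the price is $v\approx b/\sigma$, and the optimum moves to $0.126$.

## 4. Tolerance adaptation

The adaptive algorithm of Vihola and Franks (2020) targets $\alpha=0.1$. It sets the proposal covariance to $2.38^2/p$ times an estimate of the covariance of $\pi_\delta$. When $\xi$ is spherically symmetric, its equilibria with the simple cut-off are the designs in the next theorem.

**Theorem 7.** *Suppose Assumption 1 holds. Take the simple cut-off, $w=1$, and $Z\sim N(0,2.38^2\hat vI_p/p)$, where $\hat v=\pi_\delta(|\theta|^2)/p$. For large $p$ there is a tolerance with $\alpha=0.1$, and any sequence of such tolerances satisfies*

$$
\limsup_{p\to\infty}V/\mathcal V_*<1.09 .
$$

Thus one default serves for any number of summaries, and the user does not need to know $b$. The theorem concerns the equilibria of the adaptation. It makes no claim about convergence to them.

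## 5. Reweighting and regression correction

At the optimal tolerance, the variance of $\pi_\delta$ exceeds that of $\pi_0$ by a factor of order $p+b$. Statements about posterior uncertainty therefore need a correction.

One option is reweighting. The other is the regression correction of Beaumont et al. (2002). Under $\tilde\pi$, we have $\Theta=X-\xi$ with $\xi$ independent of $Y$. The population regression of $\Theta$ on $Y-y^*$ thus gives the corrected value $\Theta-X$, whose law is exactly $\pi_0$ (cf. Li and Fearnhead, 2018b).

**Theorem 8.** *Suppose Assumption 1 holds. There are constants $c,C>0$ such that the following hold for large $p$.*

1. *If a design has $\tilde\pi(w|\theta|^2)\le\kappa p$ for some $\kappa\ge1$, then $V\ge c\exp(cp/\kappa)$.*
2. *For the designs of Theorem 5 and every measurable $f$ with $|f|\le1$, the average of $f(\Theta_k-X_k)$ has stationary mean $\pi_0(f)$ and asymptotic variance at most $Cp$.*

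If $V$ is polynomial in $p$, the reweighted distribution must therefore overstate the posterior variance by a factor of order at least $p/\log p$, whatever the cut-off and weights.

## 6. Discussion

The results support tuning the tolerance by acceptance rate, with a target between $0.07$ and $0.13$. In high dimension, reweighting gives no first-order gain for the mean over the best uncorrected chain. It also cannot repair the spread at polynomial cost, which favours regression correction for that task.

The optimum concerns Monte Carlo error in a model where the tolerance does not bias the mean. If nonlinearity or the prior matters across the range of $\pi_\delta$, bias may favour a smaller tolerance. We have not bounded the error at finite $p$, and the best rate can be much higher in low dimension. In the one-dimensional experiment of Vihola and Franks (2020), the smallest error for the mean with the simple cut-off occurred at rate $0.33$.

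Our lower bound covers every cut-off, but we prove that it is attained only for the simple one. Theorem 8(2) does not include the error from estimating the regression coefficients. It would be useful to allow for that error, and to let the data size and the dimension grow together.

## Appendix A. Estimates for the simple cut-off

Throughout, Assumption 1 holds and $p$ is large. The positive constants $c$ and $C$ may change from line to line. They depend only on $K$ and on any assumed bounds for $\ell$ and $v/(p+b)$, unless a subscript shows otherwise.

### A.1. Standard results

We use the following facts.

**(F1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).

**(F2)** Suppose a density is a log-concave function times $e^{-|x|^2/(2K)}$. Then every 1-Lipschitz $f$ has $\mathrm{var}f\le K$ and $\mathbb P(f-\mathbb Ef\ge y)\le e^{-y^2/(2K)}$ for $y\ge0$ (Brascamp and Lieb, 1976; Ledoux, 2001).

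**(F3)** A log-concave density with identity covariance is bounded by a constant depending only on the dimension (Lovász and Vempala, 2007). A real variable $x$ with a log-concave density satisfies $\mathrm{var}f(x)\le12\,\mathrm{var}(x)\,\mathbb Ef'(x)^2$ (Bobkov, 1999).

**(F4)** The first nonzero eigenvalue of the negative Laplacian on the unit sphere of $\mathbb R^p$ is $p-1$, and the coordinates are corresponding eigenfunctions.

**(F5)** Let $P$ be a reversible kernel with Dirichlet form $\mathcal E(F)=\langle F,(1-P)F\rangle$. The asymptotic variance of a centred $h\in L^2$, summed over its coordinates, is

$$
\Big\langle h,\frac{1+P}{1-P}h\Big\rangle=\sup_F\{4\langle h,F\rangle-2\mathcal E(F)\}-\|h\|^2\le2\sup_F\frac{\langle h,F\rangle^2}{\mathcal E(F)}
$$

(Kipnis and Varadhan, 1986; Sherlock, 2024, equation (8)). Here $0/0=0$, and bounded $F$ suffice.

The distribution function $H$ of $W$ is log-concave by (F1). The centred log-Laplace transform of $W$ is

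$$
\psi(\beta)=\log\mathbb Ee^{-\beta(W-\mathbb EW)}=\frac{d-p}2\{2\beta-\log(1+2\beta)\}+\frac{2\beta^2|\eta^*|^2}{1+2\beta}.
$$

Thus $\psi(\beta)=2\beta^2b^2\{1+O(|\beta|)\}$ as $\beta\to0$, uniformly in the model, and

$$
\frac{2\beta^2b^2}{1+2\beta}\le\psi(\beta)\le2\beta^2b^2\qquad(\beta\ge0). \tag{3}
$$

### A.2. Bounds valid at every tolerance

Let $\mathbb E_{t,\rho}$ refer to one stationary step with the simple cut-off, $\delta^2=t$, and $Z=\rho U$, where $U$ is uniform on the unit sphere. Primes denote proposed values, $A$ is the acceptance indicator, and $\alpha(t,\rho)=\mathbb E_{t,\rho}A$. We omit the subscripts when they are clear.

The density of $X$ is proportional to $H(t-|x|^2)$. With $W$ from a fresh simulation, put

$$
\gamma_x(t)=\mathbb E(t-W)_+^x=x\int_0^\infty y^{x-1}H(t-y)\,dy,\qquad \gamma=\gamma_{p/2},\qquad v_t=\frac{\gamma(t)}{2\gamma'(t)}.
$$

Then $\int H(t-|x|^2)\,dx$ is $\gamma(t)$ times the volume of the unit ball. By (F1), $\gamma_x$ is log-concave for $x\ge1$. Hence $v_t$ is non-decreasing, and

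$$
\gamma(t-y)\le\gamma(t)e^{-y/(2v_t)}. \tag{4}
$$

Integration in polar coordinates gives

$$
\mathbb E|X|^{-2k}=\frac p{p-2k}\,\frac{\gamma_{p/2-k}(t)}{\gamma(t)}\qquad(2k<p). \tag{5}
$$

**Lemma 9.** *For all $t>0$, $\rho\ge0$ and integers $1\le k\le p/2-1$:*

1. *$\mathbb E|\Theta|^{-2k}\le\mathbb E|X|^{-2k}\le\prod_{i=1}^k\{(p-2i)v_t\}^{-1}$, and the second inequality is an equality when $k=1$.*
2. *$\mathbb E|\Theta|^{-8}\le C\{p(1+v_t)\}^{-4}$.*
3. *$\alpha(t,\rho)\le C\exp\{-c(p+b+\rho^2)/(1+v_t)\}$.*

*Proof.* (1) We have $\gamma_x'=x\gamma_{x-1}$. For $x>2$, log-concavity gives $\gamma_{x-1}'/\gamma_{x-1}=\gamma_x''/\gamma_x'\le\gamma_x'/\gamma_x$. Therefore $\gamma_{x-1}/\gamma_x\le1/(2xv_t)$ for $x=p/2,\ldots,p/2-k+1$, with equality at $x=p/2$. Substitution in (5) gives the claims for $X$.

The function $|x|^{-2k}$ is superharmonic. Also, the mean of $|yU-z|^{-2k}$ is symmetric in $y\ge0$ and $|z|$. This mean is therefore at most $\max(y,|z|)^{-2k}$. Since $X$ is spherically symmetric and independent of $\xi$,

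$$
\mathbb E|\Theta|^{-2k}\le\min\{\mathbb E|X|^{-2k},\ \mathbb E|\xi|^{-2k}\}.
$$

(2) It remains to show that $\mathbb E|\xi|^{-8}\le Cp^{-4}$. The covariance of $\xi$ has trace $p$ and eigenvalues at most $K$, so at least 17 eigenvalues exceed $1/2$. By (F1) and (F3), the projection of $\xi$ on 17 corresponding eigenvectors has a uniformly bounded density. Thus $\mathbb E|\xi|^{-16}\le C$. By (F2), $\mathbb P(|\xi|^2\le p/4)\le e^{-cp}$. The Cauchy–Schwarz inequality now gives the bound.

(3) Let $D=X'-X=Z+\xi'-\xi$, which is independent of $(X,W,W')$. By log-concavity of $H$,

$$
\alpha(t,\rho)=\frac{\mathbb E\int H(t-|x-D/2|^2)\,H(t-|x+D/2|^2)\,dx}{\int H(t-|x|^2)\,dx}
\le\frac{\mathbb E\int H(t-|D|^2/4-|x|^2)^2\,dx}{\int H(t-|x|^2)\,dx}. \tag{6}
$$

Using $H^2\le H$ and (4), we obtain $\alpha(t,\rho)\le\mathbb E\exp\{-|D|^2/(8v_t)\}$. Given $Z$, the mean of $|D|^2$ is $\rho^2+2p$. Applying (F2) to $(\xi,\xi')$ gives $\mathbb P\{|D|^2\le(p+\rho^2)/4\}\le e^{-c(p+\rho^2)}$. Hence

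$$
\alpha(t,\rho)\le2\exp\{-c(p+\rho^2)/(1+v_t)\}. \tag{7}
$$

Next put $x=\{b/(1+v_t)\}^{1/2}$. We claim that $\alpha(t,\rho)\le Ce^{-x^2/32}$, and we may assume $x\ge2$. Let $y_0=\mathbb EW-xb/2$ and $y_1=\mathbb EW-3xb/4$. Chernoff's inequality and (3) give $H(y_0)\le e^{-x^2/32}$.

Take $\beta=x/b$, so that $\beta\le1/x\le1/2$. By (3), $\psi(\beta)\ge x^2$ and $\psi(2\beta)\le8x^2$. The Paley–Zygmund inequality gives

$$
H(y_1)\ge\mathbb P\{e^{-\beta(W-\mathbb EW)}\ge e^{\psi(\beta)}/2\}\ge e^{-8x^2}/4 .
$$

It follows from this and (4) that

$$
\mathbb P(t-|X|^2\ge y_0)\le\frac{(t-y_0)_+^{p/2}}{\gamma(t)}\le\frac{\gamma(t-xb/4)}{H(y_1)\gamma(t)}\le4e^{8x^2-x^3/8}.
$$

Dropping $D$ from the right side of (6) gives

$$
\alpha(t,\rho)\le\mathbb EH(t-|X|^2)\le e^{-x^2/32}+4e^{8x^2-x^3/8},
$$

which proves the claim. Take the geometric mean of this bound and (7). ∎

### A.3. The limiting acceptance rate

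**Lemma 10.** *Let $v=(t-\mathbb EW)/p$, and suppose that $v/(p+b)$ or $v_t/(p+b)$ is bounded below by a positive constant. Then $v_t\sim v$, $\mathbb E|\Theta|^2\sim pv$, and $|\Theta|^2/(pv)\to1$ in probability. If also $\ell^2=\rho^2/v$ is bounded away from zero and infinity, then $\alpha(t,\rho)=2\Phi(-u)+o(1)$.*

*Proof.* First suppose $v\ge c(p+b)$. By passing to subsequences, we may assume that $p/v\to\sigma_1^2$ and $b/v\to\sigma_2$. Put

$$
S=(W-\mathbb EW)/(2v).
$$

For a fresh simulation, the expansion of $\psi$ shows that $S\Rightarrow N(0,\sigma_2^2)$. For $x=p/2+O(1)$, the variable $(1-2S/p)_+^x\le e^{-2xS/p}$ is bounded in $L^2$, by (3). Thus

$$
\gamma_x(t)=(pv)^x\,\mathbb E(1-2S/p)_+^x\sim(pv)^xe^{\sigma_2^2/2}.
$$

This gives $v_t\sim v$. By (5) with $k=-1$, it also gives $\mathbb E|\Theta|^2=\mathbb E|X|^2+p\sim pv$. Lemma 9(1) with $k=1,2$ shows that $pv/|X|^2\to1$ in $L^2$. Hence $|\Theta|^2/(pv)\to1$ in probability.

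If instead $v_t\ge c(p+b)$, apply the above at $t_1=\mathbb EW+cp(p+b)/2$. Monotonicity of $v_t$ shows that $t\ge t_1$ for large $p$, so the first case applies.

For the acceptance rate, we may also assume that $\ell$ converges. We have

$$
\frac{T'^2-T^2}{2v}=\frac{X\cdot D}v+\frac{|D|^2}{2v}+S'-S .
$$

The stationary law of $S$ is its simulation law tilted by $(1-2S/p)_+^{p/2}$, so it tends to $N(-\sigma_2^2,\sigma_2^2)$. The independent variable $S'$ tends in law to $N(0,\sigma_2^2)$. By (F2), $|D|^2/v\to\ell^2+2\sigma_1^2$ in probability.

The direction of $X$ is uniform and independent of $(|X|,D,S,S')$. Hence $X\cdot D/v$ tends in law to $N(0,\ell^2+2\sigma_1^2)$, independently of $(S,S')$. The displayed variable therefore tends in law to $N(2u^2,4u^2)$.

Every proposal with $T'<T$ is accepted. By reversibility, these form half of the accepted proposals. Thus $\alpha(t,\rho)=2\mathbb P(T'<T)=2\Phi(-u)+o(1)$. ∎

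**Lemma 11.** *The function $\mathcal V$ has a unique minimiser, which is described by (2), and $u_*$ decreases with $b/p$. The numbers $\ell_*$, $v_*/(p+b)$ and $\mathcal V_*/\{p(p+b)\}$ are bounded away from zero and infinity. If $\mathcal V(v,\ell)\sim\mathcal V_*$, then $u-u_*\to0$.*

*Proof.* Put $\tau=b/(p+b)$ and $g=(p+b)/v$. We must maximise

$$
g\ell^2\Phi(-u),\qquad\text{where}\quad4u^2=\ell^2+2(1-\tau)g+2\tau^2g^2. \tag{8}
$$

This function is jointly continuous in $(\tau,g,\ell)$. It tends to zero, uniformly in $\tau\in[0,1]$, as $(g,\ell)$ leaves the compact subsets of $(0,\infty)^2$. The maximisers therefore lie in a fixed compact set.

The first-order conditions are $\Lambda\ell^2=8u^2$ and $\Lambda\{(1-\tau)g+2\tau^2g^2\}=4u^2$. Together with the definition of $u$, they give

$$
\Lambda(1-\tau)g=4u^2(\Lambda-3),\qquad\Lambda\tau^2g^2=2u^2(4-\Lambda).
$$

Hence $3\le\Lambda\le4$ and $(1-\tau)^2\Lambda(4-\Lambda)=8\tau^2u^2(\Lambda-3)^2$, which is (2).

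The function $\Lambda(u)$ is strictly increasing. On the stated range, $\Lambda(4-\Lambda)$ decreases to zero, while $u^2(\Lambda-3)^2$ increases from zero. So the solution $u$ is unique and decreases with $\tau$. It determines $\ell$ and then $g$. The last claim follows from uniqueness, continuity and compactness. ∎

## Appendix B. A lower bound for all designs

In this appendix, $Z$ is spherically symmetric and $P$ is the kernel of Algorithm 2.

### B.1. Reduction to the simple cut-off

The use of level sets to bound the spectrum below follows the positivity argument in Andrieu and Vihola (2015).

**Lemma 12.** *For every design there is a probability $\mathsf m(dt,d\rho)$ such that, for every non-negative function $f$ of the current and proposed states,*

$$
\mathbb E[fA]=\int\mathbb E_{t,\rho}[fA]\,d\mathsf m .
$$

*In particular, $\alpha=\int\alpha(t,\rho)\,d\mathsf m$. The spectrum of $P$ lies in $[-1/2,1]$.*

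*Proof.* The cut-off is non-increasing and tends to zero, because $\int L_\delta<\infty$. So there is a measure $\lambda$ with $\phi(T/\delta)=\int1(T^2\le t)\,\lambda(dt)$ for all but countably many $T$. Almost everywhere,

$$
\min\{\phi(T/\delta),\phi(T'/\delta)\}=\int1(T^2\le t)\,1(T'^2\le t)\,\lambda(dt).
$$

The mixture formula follows with $\mathsf m(dt,d\rho)\propto\gamma(t)\lambda(dt)\,\mathbb P(|Z|\in d\rho)$. Likewise, $\tilde\pi$ is the $\mathsf m$-mixture of the stationary laws for the simple cut-off.

Every three-dimensional projection of $\rho U$ is spherically symmetric. The characteristic function of $\rho U$ is thus an average of values $\sin(x)/x\ge-1/2$. For $f\in L^2(\tilde\pi)$, put $f_t(\theta)=\mathbb E_\theta[f(\theta,Y)1(T^2\le t)]$. Plancherel's theorem and Jensen's inequality give

$$
\int f_t(\theta)\,\mathbb Ef_t(\theta+\rho U)\,d\theta\ge-\frac12\int f_t^2\ge-\frac12\int\mathbb E_\theta[f^21(T^2\le t)]\,d\theta .
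$$

After normalisation, this reads $\mathbb E_{t,\rho}[f(\Theta,Y)f(\Theta',Y')A]\ge-\frac12\mathbb E_{t,\rho}f^2$. Integrate over $\mathsf m$. Rejections contribute a non-negative amount to $\langle f,Pf\rangle$, so $\langle f,Pf\rangle\ge-\|f\|^2/2$. ∎

### B.2. A test function for all weights

We use the inversion $\theta/|\theta|^2$. Its inner product with $w\theta$ is one for every weight $w$, so the resulting bound does not depend on the post-correction.

**Lemma 13.** *For every design there is a function $j\ge0$ with $1/V\le\int j(t,\rho)\,d\mathsf m$. It has the following properties, uniformly over designs, where $x=(p+b)/(1+v_t)$ and $y=\rho^2/(1+v_t)$.*

1. *$p(p+b)\,j(t,\rho)\le Cxy\,e^{-c(x+y)}$.*
2. *If $x$ and $y$ are bounded away from zero and infinity, then $j(t,\rho)\sim1/\mathcal V(v,\ell)$, with $v$ and $\ell$ as in Lemma 10.*

*Proof.* Let $h=w\theta$ and $F=\theta/|\theta|^2$. Then $F\in L^2(\tilde\pi)$ by Lemma 9(2), and $\langle h,F\rangle=1$. On $[-1/2,1]$ we have $(1-z)/(1+z)\le(1-z)/2+(1-z)^2$. If $V<\infty$, then (F5), Lemma 12 and the Cauchy–Schwarz inequality give

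$$
1\le pV\Big\langle F,\frac{1-P}{1+P}F\Big\rangle\le pV\Big\{\frac12\mathcal E(F)+\|(1-P)F\|^2\Big\}. \tag{9}
$$

Put $\Delta=F(\Theta')-F(\Theta)$. Let $e$ be a unit vector parallel to $(1-P)F$ at the current state. Then $\mathcal E(F)=\frac12\mathbb E[|\Delta|^2A]$, and Jensen's inequality gives $\|(1-P)F\|^2\le\mathbb E[(e\cdot\Delta)^2A]$. So we may take

$$
j(t,\rho)=p\,\mathbb E_{t,\rho}\big[\{|\Delta|^2/4+(e\cdot\Delta)^2\}A\big].
$$

The inversion satisfies $|\Delta|=\rho/(|\Theta||\Theta'|)$. By the Cauchy–Schwarz inequality, reversibility and Lemma 9(2),

$$
\mathbb E_{t,\rho}[|\Delta|^4A]\le\rho^4\,\mathbb E_{t,\rho}|\Theta|^{-8}\le C\rho^4\{p(1+v_t)\}^{-4}. \tag{10}
$$

Since $j\le\frac54p\{\mathbb E_{t,\rho}[|\Delta|^4A]\,\alpha(t,\rho)\}^{1/2}$, Lemma 9(3) proves (1).

In the setting of (2), Lemma 10 and $\rho^2=O(v)$ show that $|\Theta|^2/(pv)$ and $|\Theta'|^2/(pv)$ tend to one in probability. So $(pv/\rho)|\Delta|\to1$ in probability. Moreover,

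$$
|\Theta'|^2\Delta=Z-\Theta\,\frac{2\Theta\cdot Z+\rho^2}{|\Theta|^2},
$$

and therefore

$$
\frac{|\Theta'|^2}\rho|e\cdot\Delta|\le|e\cdot U|+\frac{2|\Theta\cdot U|}{|\Theta|}+\frac\rho{|\Theta|}.
$$

The right side tends to zero in probability, whatever the choice of $e$, because $U$ is uniform and independent of the current state. The bound (10) gives uniform integrability. Thus $j\sim p\{\rho/(pv)\}^2\alpha(t,\rho)/4\sim1/\mathcal V(v,\ell)$. ∎

## Appendix C. The matching upper bound

We work under the conditions of Theorem 5. By passing to subsequences, we may assume that $\ell$ converges, $p/v\to\sigma_1^2$ and $b/v\to\sigma_2$. Then $\sigma_1^2+\sigma_2^2>0$.

Put $R=(pv)^{1/2}$ and $s=\ell R/p$, so that $Z\sim N(0,s^2I_p)$. Let $q$ be the density of $N(0,s^2I_p/2)$, and write

$$
L=L_\delta,\qquad M=q*L,\qquad a=q*M .
$$

These functions are log-concave by (F1). The probability of accepting a move from $\theta$ is $a(\theta)$. It does not depend on $Y$, and $(\Theta_k)$ is itself a reversible Markov chain, as noted by Vihola and Franks (2020).

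### C.1. The boundary layer

We use the coordinates

$$
z=R(1+r/p)\,\omega,\qquad r>-p,\quad|\omega|=1 .
$$

Lebesgue measure is proportional to $(1+r/p)^{p-1}\,dr\,d\omega$, where $d\omega$ is the uniform probability on the sphere. The factor $(1+r/p)^{p-1}$ tends to $e^r$ and is at most $\max(e^r,e^{r/2})$.

A sequence of functions $f$ on $\mathbb R^p$ has the *profile* $f_0$ if $f_0$ is continuous and $f(r_p,\omega)\to f_0(r)$ in $d\omega$-probability whenever $r_p\to r$.

**Lemma 14.** *The following hold.*

1. *Uniformly in $\omega$, we have $L,M\le Ce^{-cr_+^2}$ and $L/a\le Ce^{-3r_+}$. For each fixed $J$, we have $M,a\ge c_J$ on $|r|\le J$.*
2. *The functions $L$, $M$ and $q*(L/a)$ have positive profiles.*

*Proof.* With $S$ as in the proof of Lemma 10,

$$
L(z)=\mathbb P\Big\{r\Big(1+\frac r{2p}\Big)+\Big(1+\frac rp\Big)\Big(\frac pv\Big)^{1/2}\omega\cdot\xi+\frac{|\xi|^2}{2v}+S\le0\Big\}. \tag{11}
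$$

(1) For $r\ge0$, this event implies $r/2\le(p/v)^{1/2}|\omega\cdot\xi|+(-S)_+$. By (F2) and (3), $L\le Ce^{-cr^2}$. The same argument applies to $M$, with $\xi$ replaced by $\xi+\zeta$ for $\zeta\sim q$. The three random terms in (11) are bounded in $L^1$ for $r\le0$. So there is a constant $r_0$ such that $L\ge1/2$ at $r=-r_0$, for every $\omega$.

We next show that

$$
\min\{M(z),a(z)\}\ge c_JL(z')\qquad\text{whenever }|z-z'|\le JR/p. \tag{12}
$$

Let $\zeta$ be centred Gaussian, with covariance $s^2I_p/2$ in the case of $M$ and $s^2I_p$ in the case of $a$. The event

$$
\{|z'+\xi|^2\le\delta^2-W\}\cap\{\delta^2-W\ge R^2/4\} \tag{13}
$$

has probability at least $L(z')/2$. Indeed, given $\xi$, both conditions are upper bounds on $W$, and the second holds with probability at least $1/2$.

The Gaussian probability of a ball decreases as its centre moves away from the origin. So if $|x|\le y$ and $y\ge R/2$, then

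$$
\mathbb P(|x+\zeta|\le y)\ge\mathbb P(2y\zeta_1+|\zeta|^2\le0)\ge\mathbb P(R\zeta_1+|\zeta|^2\le0)\ge c,
$$

because $R\zeta_1/v$ is a non-degenerate Gaussian and $|\zeta|^2/v$ tends to a constant. For any set $\mathsf B$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives

$$
\mathbb P(\zeta+z-z'\in\mathsf B)\ge\mathbb P(\zeta\in\mathsf B)^2e^{-2J^2/\ell^2}.
$$

Apply these bounds on the event (13), with $x=z'+\xi$ and $y^2=\delta^2-W$. This proves (12).

Taking $z'=z$ in (12) gives $L/a\le C$. Taking $z'$ at $(-r_0,\omega)$ gives the lower bounds on $M$ and $a$.

Finally, $f(r)=-\log L(r,\omega)$ is convex, with $f(-r_0)\le\log2$ and $f(r)\ge cr^2-C$ for $r\ge0$. Wherever $L>0$ and $r\ge\max(J,C)$, it follows that

$$
f(r)-f(r-J)\ge J\,\frac{f(r)-f(-r_0)}{r+r_0}\ge cJr .
$$

Choose $J=3/c$ and apply (12) with $z'$ at $(r-J,\omega)$. This gives $L/a\le Ce^{-3r_+}$.

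(2) We use the second-moment argument of Diaconis and Freedman (1984). For independent copies $\xi$ and $\xi'$, (F2) gives $|\xi|^2/p\to1$ and $\xi\cdot\xi'/p\to0$ in probability. Hence $(\omega\cdot\xi,\omega\cdot\xi')\Rightarrow N(0,I_2)$ for uniform $\omega$. By (11), $\int L\,d\omega\to L_0(r)$ and $\int L^2d\omega\to L_0(r)^2$ whenever $r_p\to r$, where

$$
L_0(r)=\Phi\{-(r+\sigma_1^2/2)/(\sigma_1^2+\sigma_2^2)^{1/2}\}.
$$

Thus $L$ has the profile $L_0$.

Now let $f$ be uniformly bounded with profile $f_0$. If $\omega$ is uniform and $\zeta\sim q$, then $z+\zeta$ is spherically symmetric. Its radial coordinate $r'$ has a law which does not depend on $\omega$, and which tends to $N(r+\ell^2/4,\ell^2/2)$. It follows that $\mathbb E|f(z+\zeta)-f_0(r')|\to0$. So $q*f$ has a profile, namely the mean of $f_0$ under this normal law. Apply this in turn to $L$, $M$ and $L/a$. ∎

### C.2. Bounding the asymptotic variance

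We split each Gaussian step into two halves, as in the proximal sampler (Lee et al., 2021). The resulting gradient estimate is of the type used by Klartag and Putterman (2023). Long runs of rejections are handled through the law of the accepted states, as in Doucet et al. (2015) and Deligiannidis and Lee (2018).

**Lemma 15.** *We have $V\le\{1+o(1)\}\,4pv/(\ell^2\alpha)$. Moreover, every bounded real function $F(\theta)$ satisfies*

$$
\inf_{x\in\mathbb R}\pi_\delta\{a(F-x)^2\}\le Cp\,\mathcal E(F). \tag{14}
$$

*Proof.* *Step 1: smoothing.* Let $\mathbb Q$ be the law of $(\theta,z)$ with density $L(\theta)q(z-\theta)M(z)/(\alpha\int L)$. Its $\theta$-marginal is $a\pi_\delta/\alpha$, and its $z$-marginal is proportional to $M^2$.

For a bounded vector-valued $F$, put $G(z)=\mathbb Q\{F(\theta)\mid z\}$. Since the increment has density $q*q$,

$$
\mathcal E(F)=\frac{\iiint L(\theta)L(\theta')q(z-\theta)q(z-\theta')|F(\theta)-F(\theta')|^2\,d\theta\,d\theta'dz}{2\int L}=\alpha\,\mathbb Q|F-G|^2 .
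$$

If this vanishes, $F$ is almost surely constant. Otherwise, we normalise $F$ so that $\mathbb Q|F-G|^2=1$. All estimates below are uniform in such $F$.

Differentiation gives $\nabla G_i=(2/s^2)\,\mathrm{cov}(\theta,F_i\mid z)$. As $L$ is log-concave, (F2) gives $\mathrm{cov}(\theta\mid z)\le(s^2/2)I_p$. Hence $|\nabla G_i|^2\le(2/s^2)\,\mathrm{var}(F_i\mid z)$. In the Frobenius norm,

$$
\mathbb Q\|\nabla G\|^2\le2/s^2 . \tag{15}
$$

*Step 2: averaging over the radius.* Let $(r,\omega)$ be the coordinates of $z$, and let $\mu(r,\omega)\propto(1+r/p)^{p-1}M^2$ be their density under $\mathbb Q$. By Lemma 14 and dominated convergence, $\mu\le Ce^{-|r|/2}$ everywhere, and $\mu\ge c_J$ on $|r|\le J$. Also, $\mu$ converges locally in measure to a positive continuous probability density $\mu_0(r)$.

Fix $J>0$, and define

$$
P_J=\int_{-J}^J\mu_0(r)\,dr,\qquad\nu(r)=\frac{\mu_0(r)1(|r|\le J)}{P_J},\qquad\bar G(\omega)=\int G(r,\omega)\nu(r)\,dr .
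$$

By adding a constant to $F$, we may assume that $\int\bar G\,d\omega=0$.

Given $\omega$, the law of $r$ is log-concave with variance at most $C$, and its density is at least $c_J\nu$. By (F3) and (15),

$$
\mathbb Q|G-\bar G|^2\le C_J\,\mathbb Q|G-\mathbb Q(G\mid\omega)|^2\le C_J\,\mathbb Q|\partial_rG|^2\le C_J\frac{R^2}{p^2s^2}\le C_J .
$$

The spherical gradient of $\bar G$ satisfies

$$
\|\nabla_\omega\bar G\|\le R(1+J/p)\int\|\nabla G\|\,\nu(r)\,dr. \tag{16}
$$

Thus $\int\|\nabla_\omega\bar G\|^2d\omega\le C_JR^2/s^2\le C_Jp^2$. Using (F4) and the bounded density of $\omega$, we conclude that

$$
\mathbb Q|F-\bar G|^2\le C_J,\qquad\mathbb Q|\bar G|^2\le C\int|\bar G|^2d\omega\le C_Jp. \tag{17}
$$

Taking $J=1$ gives $\mathbb Q|F|^2\le Cp$, which proves (14).

*Step 3: the leading term.* Now let $F$ take values in $\mathbb R^p$. By (F4) and $\sum_i|\nabla_\omega\omega_i|^2=p-1$,

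$$
\Big|\int\omega\cdot\bar G\,d\omega\Big|=\frac1{p-1}\Big|\sum_i\int\nabla_\omega\omega_i\cdot\nabla_\omega\bar G_i\,d\omega\Big|\le\frac1{(p-1)^{1/2}}\int\|\nabla_\omega\bar G\|\,d\omega .
$$

Bounded convergence gives $\iint\nu^2/\mu\,dr\,d\omega\to1/P_J$. So (16), the Cauchy–Schwarz inequality and (15) yield

$$
\Big|\int\omega\cdot\bar G\,d\omega\Big|\le\{P_J^{-1/2}+o(1)\}\frac{(2p)^{1/2}}\ell. \tag{18}
$$

*Step 4: the remainder.* Put $\chi=\alpha/a(\theta)$. Then $\chi\mathbb Q$ is a probability with $\theta$-marginal $\pi_\delta$. Let $\varrho$ be the density of $\omega$ under this probability. We have

$$
\begin{aligned}
\pi_\delta(\theta\cdot F)-R\int\omega\cdot\bar G\,d\omega
={}&\mathbb Q\{\chi\,\theta\cdot(F-\bar G)\}+\mathbb Q\{\chi\,(\theta-R\omega)\cdot\bar G\}\\
&+R\int(\varrho-1)\,\omega\cdot\bar G\,d\omega .
\end{aligned}\tag{19}
$$

We show that each term on the right is $o(Rp^{1/2})$.

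Let $r(\theta)$ be the radial coordinate of $\theta$. The bound on $L/a$ and the positive profile of $L$ give, for every $J'\ge0$,

$$
\mathbb Q\big[\chi^2(R^2+|\theta|^2);\,|r(\theta)|\ge J'\big]=\alpha\,\pi_\delta\Big[\frac{R^2+|\theta|^2}a;\,|r(\theta)|\ge J'\Big]\le CR^2e^{-J'/2}. \tag{20}
$$

By (17) and (20) with $J'=0$, the first term in (19) is at most $C_JR$ in absolute value.

On $|r(\theta)|\le J'$, the measure $\chi^2\mathbb Q$ has density at most $C_{J'}\pi_\delta(\theta)q(z-\theta)$. On the same set, $|\theta-R\omega|\le2|\theta-z|+J'R/p$. Together with (20), this gives

$$
\mathbb Q(\chi^2|\theta-R\omega|^2)\le C_{J'}R^2/p+CR^2e^{-J'/2}.
$$

As $J'$ is arbitrary, the left side is $o(R^2)$. By (17), the second term in (19) is $o(Rp^{1/2})$.

Under $\chi\mathbb Q$, the density of $(r,\omega)$ is proportional to $(1+r/p)^{p-1}M\,\{q*(L/a)\}$. By Lemma 14, this density is at most $Ce^{-|r|/2}$, and it converges locally in measure to a function of $r$ alone. Thus $\varrho$ is bounded and tends in measure to a constant, which must be one. So $\varrho\to1$ in $L^2(d\omega)$, and (17) shows that the third term is $o(Rp^{1/2})$.

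Combine (18) and (19), and let $J\to\infty$ after $p\to\infty$. Since $\mathcal E(F)=\alpha$,

$$
\sup_F\frac{\pi_\delta(\theta\cdot F)^2}{\mathcal E(F)}\le\{1+o(1)\}\frac{2pR^2}{\ell^2\alpha}.
$$

By (F5), $pV$ is at most twice this supremum. Substituting $R^2=pv$ completes the proof. ∎

## Appendix D. Proofs of the main results

*Proof of Proposition 4.* Condition on the increments, and use independent uniform variables for the acceptance decisions. There are finitely many possible histories of decisions, and each determines the next proposed parameter. Attach an independent simulation to each history.

The rescaled distances converge jointly in law to atomless limits, and the prior ratios tend to one. The cut-off has at most countably many discontinuities. The output is therefore almost surely continuous in these quantities at the limit, and the continuous mapping theorem applies. ∎

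*Proof of Theorem 5.* Here $t=\delta^2$ is deterministic, and $|Z|^2/(\ell^2v)\to1$ in probability. Lemma 10 gives the first two claims. Lemma 13 and bounded convergence give $1/V\le\{1+o(1)\}/\mathcal V(v,\ell)$. Lemma 15 gives the opposite bound. ∎

*Proof of Theorem 6.* Suppose first that $\xi$ is spherically symmetric. Rotating the law of $Z$ then changes neither $V$ nor $\alpha$. By (F5), $V$ is convex in this law, while $\alpha$ is linear in it. Averaging over rotations thus preserves $\alpha$ and does not increase $V$. In all cases, we may therefore assume that $Z$ is spherically symmetric.

Take any sequence of designs and of pairs $(t,\rho)$. Along a subsequence where $x$ or $y$ in Lemma 13 tends to zero or infinity, Lemmas 11 and 13(1) give $\mathcal V_*j\to0$. Along a subsequence where both are bounded away from zero and infinity, Lemma 13(2) gives $\mathcal V_*j\sim\mathcal V_*/\mathcal V(v,\ell)\le1$. Consequently,

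$$
\sup_{t,\rho}\mathcal V_*\,j(t,\rho)\le1+o(1), \tag{21}
$$

uniformly over designs. Thus $V\ge\{1-o(1)\}\mathcal V_*$ for every design. Theorem 5 at $(v_*,\ell_*)$ completes the proof of (1).

The same dichotomy, with Lemmas 10 and 11, shows that $\mathcal V_*j(t,\rho)\to1$ implies $\alpha(t,\rho)-\alpha_*\to0$. If $V\sim\mathcal V_*$, then Lemma 13 and (21) force $\mathcal V_*j\to1$ in $\mathsf m$-probability. Hence $\alpha(t,\rho)-\alpha_*\to0$ in $\mathsf m$-probability, and Lemma 12 gives (2).

Part (3) follows from Lemma 11. The endpoints solve $\Lambda(u)=4$ and $\Lambda(u)=3$, which give $u\approx1.812$ and $u\approx1.528$. ∎

*Proof of Theorem 7.* The acceptance rate is continuous in $\delta$. By Lemma 10, for large $p$ it is below $0.1$ when $v/(p+b)$ is a small constant. It is close to $2\Phi(-1.19)\approx0.234$ when $v/(p+b)$ is a large constant. This proves existence.

If $\alpha=0.1$, Lemma 9(3) gives $v_t\ge c(p+b)$. Lemma 10 then gives $\hat v\sim v$, $\ell\to2.38$ and $2\Phi(-u)\to0.1$. Hence $\sigma^2=2u^2-\ell^2/2$ converges to approximately $2.579$. In particular, $v/(p+b)$ is bounded, and Theorem 5 applies.

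Let $\sigma_*$ be the value of $\sigma$ at $v_*$. As functions of $v$, the product $v\sigma$ increases and $v\sigma^2$ does not increase. Thus $v/v_*\le\max_{k=1,2}(\sigma_*/\sigma)^k$, and

$$
\frac{\mathcal V(v,\ell)}{\mathcal V_*}\le\max_{k=1,2}\frac{2\sigma_*^k\ell_*^2\Phi(-u_*)}{2\sigma^k\ell^2\Phi(-u)}.
$$

The numerators for $k=1,2$ are bounded by twice the maximum of (8) at $\tau=1$ and $\tau=0$, respectively. These bounds are $0.983$ and $1.509$, to three decimals. The denominators tend to $0.910$ and $1.461$. Both ratios are below $1.09$. ∎

*Proof of Theorem 8.* (1) As in the proof of Theorem 6, we may assume that $Z$ is spherically symmetric. Take $F=\theta|\theta|^{-2}1(|\theta|^2\le2\kappa p)$. Markov's inequality gives $\langle w\theta,F\rangle\ge1/2$. We argue as in (9), now using $(1-z)/(1+z)\le2(1-z)$. By reversibility,

$$
\tfrac14\le2pV\,\mathcal E(F)\le4pV\int\mathbb E_{t,\rho}[|F(\Theta)|^2A]\,d\mathsf m .
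$$

By Lemma 9(2), the integrand is at most $Cp^{-1}\,\mathbb P_{t,\rho}(|\Theta|^2\le2\kappa p,\ A=1)^{1/2}$.

If $v_t\le8\kappa$, this probability is at most $Ce^{-cp/\kappa}$, by Lemma 9(3). If $v_t>8\kappa$, apply Markov's inequality and Lemma 9(1) with $k=\lfloor p/4\rfloor$. The probability is then at most $(4\kappa/v_t)^k\le2^{-k}$. The two cases together prove (1).

(2) Put $h=f(\theta-X)-\pi_0(f)$, which is centred under $\tilde\pi$. For a bounded function $F(\theta,Y)$, let $\bar F(\theta)=\tilde\pi(F\mid\theta)$. Given $(\Theta,\Theta')$ and acceptance, $Y$ and $Y'$ are independent and have their stationary conditional laws. Hence

$$
\mathcal E(F)=\mathcal E(\bar F)+\tilde\pi\{a(F-\bar F)^2\}.
$$

By (14), $\inf_x\tilde\pi\{a(F-x)^2\}\le Cp\,\mathcal E(F)$. By (20), $\tilde\pi(h^2/a)\le4\pi_\delta(1/a)\le C$. The Cauchy–Schwarz inequality gives $\langle h,F\rangle^2\le Cp\,\mathcal E(F)$, and (F5) completes the proof. ∎
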